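# How Long Batch Normalization Keeps Two Clusters Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) places every hyperplane through the batch mean. Riedi, Balestriero and Baraniuk showed that a random neuron therefore separates two tight clusters with high probability. We determine how many layers this survives in a ReLU or leaky-ReLU network with Gaussian weights and no stabilizing constant.

Take two equal-sized clusters of relative spread $\varepsilon$ whose distance from the best-fitting line is also of order $\varepsilon$. At infinite width, each layer takes the square root of the spread, up to constants, so the clusters stay tight for only $\log_2\log(1/\varepsilon)+O(1)$ layers. At large finite width $D$, and within depth $e^{cD}$, the lifetime is $2\log(1/\varepsilon)/\log D+\log_2\log\min(D,1/\varepsilon)$, up to a factor $1+O(1/\log D)$ and an additive constant. Afterwards, a random neuron in a typical network fails to separate them with probability at least $1/7$. The cause is BN's scaling. At infinite width and fixed batch size, omitting it gives a lifetime of order $\log(1/\varepsilon)$, and inverting it gives at least order $\varepsilon^{-2}$.

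**Keywords:** Batch normalization, random initialization, cluster separation, depth, heavy tails

## 1. Introduction

Batch normalization (BN) centers and rescales each pre-activation of a deep network over a mini-batch (Ioffe and Szegedy, 2015). Riedi et al. interpret it as an unsupervised rule that adapts the network to the data before training. For two clusters of $K$ points with radius $\delta$ and half distance $r>2\delta$, their Theorem 2 bounds the probability that a random BN neuron fails to separate them by $(2/\pi)(2K-1)/(r/\delta-1)$. Their arguments apply to any layer whose input consists of two tight clusters. We ask for how many layers that hypothesis remains true.

It is known that BN amplifies small differences. Yang et al. (2019) compute exponential rates at the symmetric fixed point of the infinite-width dynamics. Daneshmand et al. (2020) observe experimentally that nearly collinear inputs spread out quickly. For linear activations, Daneshmand et al. (2021) prove geometric orthogonalization at a rate set by an assumed bound on the smallest singular value, and Meterez et al. (2024) obtain a time scale polynomial in the width for orthogonal weights. Soleymani et al. (2026) choose weights that amplify a perturbation of a rank-deficient batch exponentially. Nachum et al. (2024) study centering without scaling. These works do not determine how long clusters last, and the amplification rates they prove are exponential. For two clusters in a wide random network, we show that the true rate is doubly exponential.

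A layer of width $D$ maps a batch $x_1,\dots,x_n$, not all equal, with mean $g$ to

$$x_i'[k]=a\!\left(\frac{w_k^\top(x_i-g)}{b_k}\right),\qquad k=1,\dots,D. \tag{1}$$

Here $a(t)=\max(\eta t,t)$ with $0\le\eta<1$, and all weights are i.i.d. standard Gaussian. BN chooses $b_k=\sigma_k$, the batch standard deviation of $w_k^\top x_i$. As in Riedi et al., there is no learned shift or scale and no stabilizing constant.

We track three quantities after $\ell$ layers. The first two are root mean square distances, divided by the root mean square distance of the points to the batch mean.

- The *spread* $\varepsilon_\ell$ is the distance of the points to their own cluster mean.
- The *thickness* $\tau_\ell$ is their distance to the best-fitting line.
- The *failure probability* $q_\ell$ is the probability, given the first $\ell$ layers, that a neuron of layer $\ell+1$ does not separate the two classes.

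For two equal-sized clusters, with radius and distance measured from the cluster means, $\tau_0\le\varepsilon_0\le\delta/r$.

**Main result: The lifetime of separation.** At infinite width (Theorem 2),

$$\frac1{2\pi}\,\tau_0^{\,2^{-\ell}}\;\le\;q_\ell\;\le\;12\sqrt{n+1}\;\varepsilon_0^{\,2^{-\ell}}. \tag{2}$$

The upper bound concerns two equal-sized clusters. The lower bound holds for every batch and every labeling. Even if $\tau_0=10^{-100}$, a neuron of the tenth layer fails with probability above $10\%$.

At large finite width, when $\tau_0$ and $\varepsilon_0$ are both of order $t$, the corresponding depth is

$$T_D(t)=\frac{2\log(1/t)}{\log D}+\log_2\log\min(D,1/t). \tag{3}$$

Theorem 6 gives matching bounds for depths up to $e^{cD}$, with constants independent of the batch size and the input dimension.

The mechanism is as follows. A fraction of order $\varepsilon$ of the weight vectors is almost orthogonal to the line joining the clusters. These neurons see mostly the variation within the clusters, and dividing by $\sigma_k$ inflates it to size one. The variance within the clusters thus jumps from $\varepsilon^2$ to order $\varepsilon$.

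**Bonus results: More clusters and other scalings.** The following lifetimes hold at infinite width for equal-sized clusters. The first three rows need the non-degeneracy conditions of Theorem 4. The last two are for fixed batch size (Theorem 7, Appendix A).

| Clusters | Factor $b$ | Layers until the spread reaches a small constant |
|---|---|---|
| 2 | $\sigma$ | $\log_2\log(1/\varepsilon_0)+O(1)$ |
| 3 | $\sigma$ | $(2+o(1))\log(1/\varepsilon_0)/\log\log(1/\varepsilon_0)$ |
| 4 or more | $\sigma$ | at least $c\log(1/\varepsilon_0)$, and this order is attained |
| 2 | $1$ | $\Theta(\log(1/\varepsilon_0))$ |
| 2 | $1/\sigma$ | at least $c\,\varepsilon_0^{-2}$ |

## 2. Background: Spread, Thickness and Failure

We view a neuron as a vector indexed by the batch. Give $\mathbb R^n$ the inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, and write $u\otimes u$ for the map $v\mapsto\langle u,v\rangle u$. The centered pre-activation $z=(w^\top(x_i-g))_i$ is Gaussian, with covariance operator

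$$\Sigma=\mathbb E[z\otimes z],\qquad \Sigma_{ij}=\tfrac1n(x_i-g)^\top(x_j-g).$$

Since $\sigma=\|z\|$, BN produces $\hat z=z/\|z\|$.

Let $P$ be the projection that removes the batch mean, and put $\kappa=(1-\eta)/(1+\eta)\in(0,1]$. The activation is a positive multiple of $t+\kappa|t|$, and a factor common to a whole layer changes none of our quantities. One layer therefore maps $\Sigma$ to

$$\Sigma'=\frac1D\sum_{k=1}^Df_k\otimes f_k,\qquad f=\hat z+\kappa P|\hat z|, \tag{4}$$

where the $f_k$ are independent copies of $f=f(z)$ and $|\cdot|$ acts entrywise. Almost surely $f\ne0$, because $\hat z$ has entries of both signs.

*Infinite width* means replacing the average by its expectation, as in Yang et al. (2019). The symmetry $z\mapsto-z$ removes the cross terms and leaves

$$\Sigma'=M+\kappa^2\,\mathbb E\big[P|\hat z|\otimes P|\hat z|\big],\qquad M=\mathbb E[\hat z\otimes\hat z]. \tag{5}$$

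In this case $1\le\operatorname{tr}\Sigma'\le1+\kappa^2\le2$.

Whenever we speak of $m$ clusters, each has $K\ge2$ points and $n=mK$. Let $Q$ be the projection that removes the cluster means, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$. Then

$$\varepsilon^2=\frac{\operatorname{tr}(Q\Sigma)}{\operatorname{tr}\Sigma},\qquad \tau^2=\frac{\sum_{j>1}\lambda_j}{\operatorname{tr}\Sigma},\qquad \rho^2:=\frac{\sum_{j>2}\lambda_j}{\operatorname{tr}\Sigma}.$$

Thus $\rho$ is the relative distance to the best-fitting plane. Since $P-Q$ has rank $m-1$, we have $\tau\le\varepsilon$ for two clusters and $\rho\le\varepsilon$ for three.

A neuron *separates* labels $y\in\{\pm1\}^n$ if the numbers $y_iz_i$ are all positive or all negative. For two clusters, $y$ is the cluster label, and

$$z=Ay+\xi,\qquad A=\langle z,y\rangle,\quad \xi=Qz.$$

We then call point $i$ *misplaced* if $Ay_iz_i\le0$.

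Primes refer to the next layer. The letters $G,G_1,G_2,\dots$ denote independent standard Gaussians. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Some facts.** Put $R=\|Q\hat z\|$.

**(A)** For any batch and any labels, $q\ge\sqrt2\,\tau/\pi$.

**(B)** For two clusters, $\Pr[R\ge t]\le3\varepsilon/t$ for all $t>0$. Consequently,

$$\mathbb E\min(R^2,x^2)\le6\varepsilon\min(x,1)\quad(x>0),\qquad q\le3\sqrt{n+1}\,\varepsilon,$$

and the expected fraction of misplaced points is at most $12\varepsilon$.

**(C)** For any batch, any line $E\subset\mathbb R^n$ through the origin, and $0<t\le1/2$,

$$\Pr[\operatorname{dist}(f,E)\ge t]\ge c\min(1,\tau/t).$$

**(D)** We have $\|f\|\le2$ and $\Pr[\|f\|\ge1]\ge1/2$. For any number of clusters, $\|Q|\hat z|\|\le R$, and hence $\|Qf\|\le2R$.

**Relevance of the facts.** Facts (A) and (B) reduce separation to thickness and spread. Facts (B) and (C) show that a normalized neuron deviates from the two-cluster pattern with a tail of order $1/t$, like a Cauchy variable. This heavy tail produces both terms of (3).

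**Arguments for the facts.** Normalize $\operatorname{tr}\Sigma=1$.

(A) If some $x_i=g$, then $q=1$. Otherwise, let $\varphi$ be the angle between $y_i(x_i-g)$ and $y_j(x_j-g)$. By the standard identity also used in Lemma 1 of Riedi et al., a random hyperplane through the origin splits these vectors with probability $\varphi/\pi$. That event is a failure, so $\varphi\le\pi q$ and

$$y_iy_j\Sigma_{ij}\ge\cos(\pi q)\sqrt{\Sigma_{ii}\Sigma_{jj}}.$$

The Rayleigh quotient at $(y_i\sqrt{\Sigma_{ii}})_i$ gives $\lambda_1\ge\cos(\pi q)$. Hence $\tau^2\le1-\cos(\pi q)\le\pi^2q^2/2$.

(B) We may assume $3\varepsilon<t\le1$. Write $A=\sqrt{1-\varepsilon^2}\,G$ and $\xi=Gv+\zeta$, with $\zeta$ independent of $G$. Then $\|v\|^2+\mathbb E\|\zeta\|^2=\varepsilon^2$. The event $R\ge t$ implies $t|A|\le\varepsilon|G|+\|\zeta\|$, and therefore $|G|\le2\|\zeta\|/t$. This has probability at most $2\mathbb E\|\zeta\|/t\le2\varepsilon/t$.

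Integrating the tail gives the truncated moment bound. Failure requires $|A|\le\max_i|\xi_i|\le\sqrt n\|\xi\|$, hence $R^2\ge1/(n+1)$. A misplaced point has $|\xi_i|\ge|A|$, so the fraction of such points is at most $\min(1,\|\xi\|^2/A^2)\le2R^2$.

(C) Let the unit vector $e$ span $E$, and put $X=\langle z,e\rangle$. Write $z=Xv+\zeta$ with $\zeta$ independent of $X$, where $v=\Sigma e/\langle e,\Sigma e\rangle$, or $v=0$ if $X\equiv0$. Since $\langle e,\Sigma^2e\rangle\le\lambda_1\langle e,\Sigma e\rangle$, we have $\mathbb E\|\zeta\|^2\ge1-\lambda_1=\tau^2$.

A centered Gaussian vector satisfies $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$. The Paley–Zygmund inequality thus gives $\Pr[\|\zeta\|\ge\tau/2]\ge3/16$. By independence, the symmetry of $X$, and $\mathbb EX^2\le1$, the three events

$$|X|\le\frac{\tau}{4t},\qquad\|\zeta\|\ge\frac\tau2,\qquad X\langle v-e,\zeta\rangle\ge0$$

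hold together with probability at least $c\min(1,\tau/t)$. On them, $\|z-Xe\|\ge\|\zeta\|\ge2t|X|$, so

$$t\|z\|\le t|X|+t\|z-Xe\|\le\|z-Xe\|.$$

This says that $\operatorname{dist}(\hat z,E)\ge t$. Finally, $f(z)-f(-z)=2\hat z$, so one of the identically distributed vectors $f(\pm z)$ is at distance at least $t$ from $E$.

(D) The bound $\|f\|\le2$ is immediate, and the identity just used shows that one of $f(\pm z)$ has norm at least $1$. The vector $|(I-Q)\hat z|$ is constant on clusters and lies within $R$ of $|\hat z|$. ■

## 3. Infinite Width: The Square-Root Law

**One layer.** We first compare the input and output of a single layer.

**Lemma 1** *Under (5), for any $\gamma>0$ and any number of clusters:*

1. *$\tau'^2\ge\tau/\sqrt8$ and $\rho'^2\ge c\rho^2\log(1+\rho^{-2})$. These two bounds hold for every batch.*
2. *$\varepsilon'^2\le4\varepsilon$.*
3. *If $\tau\ge\gamma$, then $\varepsilon'^2\le C_\gamma\,\varepsilon^2\log(e/\varepsilon)$. If $\rho\ge\gamma$, then $\varepsilon'^2\le C_\gamma\,\varepsilon^2$.*

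**Proof** Normalize $\operatorname{tr}\Sigma=1$. We use the Laplace method of Yang et al. (2019). Writing $\|z\|^{-2}=\int_0^\infty e^{-s\|z\|^2}ds$ gives

$$M=\int_0^\infty\Sigma(I+2s\Sigma)^{-1}\psi(s)\,ds,\qquad\psi(s)=\det(I+2s\Sigma)^{-1/2}. \tag{6}$$

The eigenvalues of $M$ are $\mathbb E[\lambda_jG_j^2/\sum_i\lambda_iG_i^2]$, and (6) shows that they are ordered like the $\lambda_j$. Since $\Sigma'\succeq M$, they bound the eigenvalues $\lambda_j'$ of $\Sigma'$ from below.

Put $t^2=\sum_{j>k}\lambda_j$. Then $\sum_{j>k}\lambda_jG_j^2$ is a convex combination of the variables $t^2G_j^2$. Concavity of $x\mapsto x/(B+x)$ for $B>0$ yields

$$\sum_{j>k}\lambda_j'\;\ge\;\mathbb E\,\frac{t^2G^2}{\sum_{j\le k}\lambda_jG_j^2+t^2G^2}.$$

For $k=1$, polar coordinates evaluate the right side:

$$\operatorname{tr}\Sigma'-\lambda_1'\;\ge\;\frac{\tau}{\tau+\sqrt{1-\tau^2}}\;\ge\;\frac\tau{\sqrt2}. \tag{7}$$

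For $k=2$, bound $\lambda_1G_1^2+\lambda_2G_2^2$ by $G_1^2+G_2^2$, whose density exceeds $1/4$ on $[0,1]$. Restricting to $|G|\ge1$ gives the lower bound

$$c\int_0^1\frac{\rho^2}{x+\rho^2}\,dx=c\rho^2\log(1+\rho^{-2}).$$

Dividing by $\operatorname{tr}\Sigma'\le2$ proves part 1.

For the upper bounds, (5) and (D) give $\varepsilon'^2\le2\operatorname{tr}(QM)$. Split (6) at $S=1/(2\varepsilon^2)$. Below $S$, use $\Sigma(I+2s\Sigma)^{-1}\preceq\Sigma$. Above $S$, use that the integrand has trace $-d\psi/ds$. This gives

$$\varepsilon'^2\le2\varepsilon^2\int_0^S\psi(s)\,ds+2\psi(S). \tag{8}$$

Let $e_2,e_3$ be the elementary symmetric functions of the $\lambda_j$. Then

$$\psi(s)^{-2}\ge1+2s+4e_2s^2+8e_3s^3.$$

In particular $\psi(s)\le(2s)^{-1/2}$, and (8) gives part 2. Furthermore,

$$2e_2=1-\sum_j\lambda_j^2\ge\tau^2,\qquad3e_3=\sum_{i<j}\lambda_i\lambda_j(1-\lambda_i-\lambda_j)\ge e_2\rho^2.$$

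So $\tau\ge\gamma$ implies $\psi(s)\le C_\gamma(1+s)^{-1}$. Since $\tau\ge\rho$, the condition $\rho\ge\gamma$ implies $\psi(s)\le C_\gamma(1+s)^{-3/2}$. Inserting these bounds in (8) proves part 3. ■

**Two clusters.** Iterating the lemma gives the bounds announced in (2).

**Theorem 2 [Square-root law]** *At infinite width, every batch with any labels satisfies*

$$\tau_\ell\ge\frac{\tau_0^{\,2^{-\ell}}}{\sqrt8},\qquad q_\ell\ge\frac{\tau_0^{\,2^{-\ell}}}{2\pi}\qquad(\ell\ge0).$$

*For two clusters, $\varepsilon_\ell\le4\varepsilon_0^{\,2^{-\ell}}$ and $q_\ell\le12\sqrt{n+1}\,\varepsilon_0^{\,2^{-\ell}}$.*

In particular, $q_\ell\le1/20$ requires $\tau_0\le\exp(-2^\ell)$. A high-probability guarantee at depth $\ell$ that is stated in terms of $\delta/r$ must therefore assume that $\delta/r$ is doubly exponentially small, even with two points per cluster.

**Proof** Lemma 1 states that $\sqrt8\,\tau'\ge(\sqrt8\,\tau)^{1/2}$ and $\varepsilon'/4\le(\varepsilon/4)^{1/2}$. Iterate, and apply (A) and (B). ■

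**Isotropic clusters.** Call $m$ clusters *isotropic* if, up to scale,

$$\Sigma=\frac{1-\varepsilon^2}{m-1}(P-Q)+\frac{\varepsilon^2}{n-m}Q.$$

This is the high-dimensional limit of equidistant centers with independent spherical Gaussian noise. These are exactly the centered covariances invariant under all permutations that preserve the partition into clusters. The map (5) commutes with permutations, so it preserves isotropy. For large isotropic clusters, failure becomes almost certain.

**Corollary 3** *At infinite width, two isotropic clusters with $0<\varepsilon_0\le1/e$ satisfy $q_\ell\ge1-CK^{-c}$ for every $\ell\ge\log_2\log(1/\varepsilon_0)$.*

**Proof** Here $\tau_0=\varepsilon_0$, so $\varepsilon_\ell\ge\tau_\ell\ge1/(e\sqrt8)>1/8$. With trace normalized to one, the pre-activations on the first cluster are $A+s(G_i-\bar G)$ for $i\le K$. Here $\bar G$ is the mean of the $G_i$, $s\ge\varepsilon_\ell$, and $A$ is an independent Gaussian of variance at most one.

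Separation requires these $K$ numbers to have the same sign. The variable $A/s-\bar G$ has variance at most $65$. With $t=\sqrt{\log K}$, the probability of separation is therefore at most

$$\Pr[|A/s-\bar G|>t]+2\Pr[G\le t]^K\le CK^{-c}.\qquad■$$

**More clusters.** Define $T^\theta=\min\{\ell:\varepsilon_\ell\ge\theta\}$.

**Theorem 4 [Two, three and many clusters]** *There is an absolute constant $\theta_0>0$ such that the following holds at infinite width, for fixed $\gamma>0$ and $0<\theta\le\theta_0$, as $\varepsilon_0\to0$.*

1. *If $m=2$ and $\tau_0\ge\gamma\varepsilon_0$, then $T^\theta=\log_2\log(1/\varepsilon_0)+O(1)$.*
2. *If $m=3$, $\tau_0\ge\gamma$ and $\rho_0\ge\gamma\varepsilon_0$, then*
$$T^\theta=(2+o(1))\frac{\log(1/\varepsilon_0)}{\log\log(1/\varepsilon_0)}.$$
3. *If $m\ge4$ and $\rho_0\ge\gamma$, then $T^\theta\ge c_\gamma\log(1/\varepsilon_0)$. For isotropic clusters with fixed $m\ge4$, $K$ and $\eta$, and with $\theta$ small enough in terms of these, also $T^\theta=O(\log(1/\varepsilon_0))$.*

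The gradient rates of Yang et al. (2019) have a pole at batch size three. The theorem shows a related threshold in the number of clusters, however large the batch.

**Proof** Part 1 follows from Theorem 2 and $\varepsilon_\ell\ge\tau_\ell$, provided $\theta_0\le1/3$.

For part 2, put $L=\log(1/\varepsilon_0)$. Lemma 1 keeps $\tau_\ell\ge\min(\gamma,1/\sqrt8)$. It then shows that $X=\log(1/\varepsilon)$ satisfies

$$X'\ge X-\tfrac12\log(1+X)-C_\gamma.$$

The right side increases with $X$. By induction, $X_\ell\ge L-\ell(\frac12\log(1+L)+C_\gamma)$, which gives the lower bound on $T^\theta$.

In the other direction, $Y=\log(1/\rho)$ satisfies $Y_0=L+O(1)$ and

$$Y'\le Y-\tfrac12\log Y+C.$$

Choose $\theta_0$ so that this decrease is at least $1$ when $\rho\le\theta_0$. While $Y\ge L/(\log L)^2$, the decrease is at least $(\frac12-o(1))\log L$. At most $L/(\log L)^2+1$ further layers then give $\rho\ge\theta$. Since $\varepsilon\ge\rho$, the upper bound follows.

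For part 3, the lower bound on $\rho'$ in Lemma 1 increases with $\rho$ and exceeds $\rho$ when $\rho\le\theta_0$. Thus $\rho_\ell\ge\min(\gamma,\theta_0)$, and $\varepsilon_{\ell+1}\le C_\gamma\varepsilon_\ell$ for all $\ell$. This gives the lower bound.

In the isotropic case, write $z=\sqrt{1-\varepsilon^2}\,u+\varepsilon\zeta$. Here $u$ and $\zeta$ are independent isotropic Gaussians of unit mean square norm in the ranges of $P-Q$ and $Q$. Almost surely $u$ has no zero entry. As $\varepsilon\to0$, both $\|Q\hat z\|^2/\varepsilon^2$ and $\|Q|\hat z|\|^2/\varepsilon^2$ therefore tend to $\|\zeta\|^2/\|u\|^2$. Fatou's lemma and $\operatorname{tr}\Sigma'\le1+\kappa^2$ give

$$\liminf_{\varepsilon\to0}\frac{\varepsilon'^2}{\varepsilon^2}\ge\mathbb E\|u\|^{-2}=\frac{m-1}{m-3}>1.$$

So the spread grows geometrically while it is small. ■

## 4. Finite Width: The Lifetime of Separation

**One layer.** When $D\varepsilon\ll1$, a layer is unlikely to contain any of the neurons behind the square-root law. The largest of $D$ heavy-tailed terms dominates instead. Both regimes are described by

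$$\Phi(t)=\min(\sqrt D\,t,\sqrt t).$$

**Lemma 5** *There are absolute constants $c_1,C_1>0$ such that, under (4), for $D\ge2$ and $1\le s\le e^{c_1D}$,*

$$\Pr[\tau'<\Phi(\tau)/s]\le C_1/s\qquad\text{for every batch,}$$

$$\Pr[\varepsilon'>s\,\Phi(\varepsilon)]\le C_1/s\qquad\text{for two clusters.}$$

**Proof** The cases $\tau=0$ and $\varepsilon=0$ of the respective claims are immediate. Call neuron $k$ *large* if $\|f_k\|\ge1$. By (D) and Hoeffding's inequality, at least $D/4$ neurons are large, except with probability $e^{-D/8}$. In that case $1/4\le\operatorname{tr}\Sigma'\le4$.

*Spread.* On this event, (D) gives $\varepsilon'^2\le\frac{16}D\sum_kR_k^2$. Put $x=s\sqrt D\,\Phi(\varepsilon)/4$. By (B) and Markov's inequality,

$$\Pr\Big[\sum_kR_k^2>x^2\Big]\le\frac{D\,\mathbb E\min(R^2,x^2)}{x^2}\le\frac{6D\varepsilon\min(x,1)}{x^2}.$$

This is at most $24/s$ if $\Phi(\varepsilon)=\sqrt D\,\varepsilon$, and at most $96/s^2$ if $\Phi(\varepsilon)=\sqrt\varepsilon$.

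*Thickness.* Now put $x=16\sqrt D\,\Phi(\tau)/s$. Call neuron $k$ *good* if

$$\sum_{j\ne k}Y_j^2\ge x^2,\qquad Y_j=\operatorname{dist}(f_j,\mathbb Rf_k).$$

Given $f_k$, the $Y_j$ are i.i.d. Fact (C) with $t=\min(x,1/2)$ gives

$$D\,\mathbb E\big[1-e^{-Y_j^2/x^2}\,\big|\,f_k\big]\ge cD\,\frac{t^2}{x^2}\min(1,\tau/t)\ge c'\min(D,s).$$

The last step uses $x\le16D\tau/s$ when $x\le1/2$, and $x^2\le256D\tau/s^2$ otherwise.

Markov's inequality for $\exp(-\sum_jY_j^2/x^2)$ now shows that neuron $k$ fails to be good with probability at most $Ce^{-c\min(D,s)}$. By Markov's inequality again, at most $D/8$ neurons fail to be good, except with eight times that probability. Outside the exceptional events, at least $D/8$ neurons are both large and good. Then

$$(\operatorname{tr}\Sigma')^2-\operatorname{tr}(\Sigma'^2)=\frac1{D^2}\sum_k\|f_k\|^2\sum_j\operatorname{dist}(f_j,\mathbb Rf_k)^2\ge\frac{x^2}{8D}=\frac{32\,\Phi(\tau)^2}{s^2}.$$

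The left side is at most $(\operatorname{tr}\Sigma')^2-\lambda_1'^2\le2\tau'^2(\operatorname{tr}\Sigma')^2\le32\tau'^2$. Hence $\tau'\ge\Phi(\tau)/s$.

For small enough $c_1$, all exceptional probabilities are $O(1/s)$ in the stated range of $s$. ■

**Many layers.** Recall $T_D$ from (3).

**Theorem 6 [Lifetime at finite width]** *There are absolute constants $c,C>0$, and for each $\beta\in(0,1)$ a constant $C_\beta$, with the following property. Let $D\ge C_\beta$, $0\le\ell\le e^{cD}$ and $0<t\le1/e$.*

1. *For any batch with $\tau_0\ge t$ and any labels,*
$$\ell\ge\Big(1+\frac C{\log D}\Big)T_D(t)+C_\beta\quad\Longrightarrow\quad\Pr[q_\ell\ge1/7]\ge1-\beta.$$
2. *For two clusters with $\varepsilon_0\le t$,*
$$\ell\le\Big(1-\frac C{\log D}\Big)T_D(t)-C_\beta\quad\Longrightarrow\quad\Pr[\varepsilon_\ell\le\beta]\ge1-\beta.$$

By (B), the event in part 2 gives $q_\ell\le3\sqrt{n+1}\,\beta$ and an expected misplaced fraction of at most $12\beta$. The two depths match whenever $\tau_0$ and $\varepsilon_0$ are comparable.

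**Proof** *Comparison with a deterministic sequence.* Put $\Lambda=4(1+C_1)^2$ and define

$$u_0=v_0=t,\qquad u_{j+1}=\Phi(u_j)/\Lambda,\qquad v_{j+1}=\Lambda\Phi(v_j).$$

Let $Z_j=\Phi(\tau_{j-1})/\tau_j$, and let $\mathcal G_j$ be the event that $Z_1,\dots,Z_j\le e^{c_1D}$. On this event $\tau_j>0$. Lemma 5 gives $\Pr[\mathcal G_j^c]\le C_1je^{-c_1D}$. Integrating its tail bound also gives, on $\mathcal G_j$,

$$\mathbb E\big[Z_{j+1}^{1/2}\,\mathbf 1\{Z_{j+1}\le e^{c_1D}\}\,\big|\,\text{first }j\text{ layers}\big]\le1+C_1.$$

Since $\Phi(u)/\Phi(\tau)\le\max(1,u/\tau)$,

$$\frac{u_{j+1}}{\tau_{j+1}}\le\frac{Z_{j+1}}\Lambda\max\Big(1,\frac{u_j}{\tau_j}\Big).$$

So $I_j=\mathbb E[(u_j/\tau_j)^{1/2}\mathbf 1_{\mathcal G_j}]$ satisfies $I_0\le1$ and $I_{j+1}\le(1+I_j)/2$. Thus $I_j\le1$ for all $j$. The same argument applies to $\varepsilon_j/v_j$, with $Z_j=\varepsilon_j/\Phi(\varepsilon_{j-1})$ and $0/0=0$.

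Take $c=c_1/2$ and $s=16/\beta^2$. For large $D$ and each $j\le e^{cD}$, Markov's inequality gives, in the settings of parts 1 and 2 respectively,

$$\Pr[\tau_j<u_j/s]\le\beta/2,\qquad\Pr[\varepsilon_j>sv_j]\le\beta/2. \tag{9}$$

Write $d=\log D$, $h=\log\Lambda$, $L_0=\log(1/t)$ and $L_*=\min(L_0,d)$, and assume $d\ge4h$. Then $T_D(t)=2L_0/d+\log_2L_*$. In the coordinate $L=\log(1/\cdot)$, the map $\Phi$ becomes

$$F(L)=\max(L-d/2,\,L/2).$$

*Part 1.* The sequence $L_j=\log(1/u_j)$ obeys $L_{j+1}=F(L_j)+h$. While above $d$, it decreases by $d/2-h$ per step. It therefore reaches a value at most $L_*$ within $(1+4h/d)\,2L_0/d+1$ steps. From then on it stays at most $d$, and $L_j-2h$ halves at each step. Hence

$$u_j\ge e^{-2h-1}\qquad\text{for all }j\ge(1+4h/d)T_D(t)+2.$$

At each such layer up to $e^{cD}$, (9) gives $\tau_j\ge\gamma:=e^{-2h-1}/s$ with probability at least $1-\beta/2$.

It remains to raise $\gamma$ to an absolute constant. Each term $f_k\otimes f_k$ has trace and Frobenius norm at most $4$. By Chebyshev's inequality, (4) differs from its expectation (5) by at most $D^{-1/4}$ in both trace and Frobenius norm, except with probability $32/\sqrt D$. If $\tau\ge\gamma$ and $D$ is large in terms of $\gamma$, then (7) yields

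$$\tau'^2\ge\frac{\tau/\sqrt2-2D^{-1/4}}{2+D^{-1/4}}\ge\frac\tau3.$$

This reads $3\tau'\ge(3\tau)^{1/2}$, and it preserves $\tau\ge\gamma$.

Choose $i=i(\beta)$ with $(3\gamma)^{2^{-i}}\ge0.96$, and start from layer $\ell-i$. Then $\tau_\ell\ge0.32$, except with probability $\beta/2+32i/\sqrt D\le\beta$. By (A), $q_\ell\ge0.32\sqrt2/\pi>1/7$.

*Part 2.* Now $L_j=\log(1/v_j)$ obeys $L_{j+1}=F(L_j)-h$. By (9), it suffices to show $L_\ell\ge B:=\log(s/\beta)$.

Take $d\ge B+2h$. If $L_0<B+2h$, then $T_D(t)$ is bounded in terms of $\beta$, and a large $C_\beta$ makes the claim empty. So assume $L_*\ge B+2h$.

Each step decreases $L_j$ by at most $d/2+h$. Therefore $L_j\ge L_*$ up to step

$$j_0=\Big\lfloor\frac{L_0-L_*}{d/2+h}\Big\rfloor\ge\Big(1-\frac{2h}d\Big)\frac{2L_0}d-3.$$

We also have $L_{j+1}+2h\ge(L_j+2h)/2$. Thus

$$L_{j_0+i}\ge2^{-i}L_*-2h\ge B\qquad\text{for }0\le i\le\log_2L_*-\log_2(B+2h).$$

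Together these two ranges cover all $\ell$ in part 2. ■

## 5. Conclusions

The separation that BN provides at random initialization is confined to a short initial stretch of a wide network.

**A sharp depth limit.** For two clusters with comparable spread and thickness, this stretch has length (3), within the range of Theorem 6. The bounds do not improve with the batch size.

**The role of scaling.** Centering makes separation likely. Division by the standard deviation shortens its lifetime, because it gives full weight to the few neurons that miss the direction between the clusters. At infinite width, another label-free scaling extends the lifetime from doubly logarithmic to at least polynomial in $1/\varepsilon_0$ (Appendix A).

**Scope.** The results concern random neurons at initialization. They do not say that the classes cease to be linearly separable, and they do not cover training, skip connections or a positive stabilizing constant.

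## References

Hadi Daneshmand, Jonas Kohler, Francis Bach, Thomas Hofmann, and Aurelien Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. In *Advances in Neural Information Processing Systems*, 2020.

Hadi Daneshmand, Amir Joudaki, and Francis Bach. Batch normalization orthogonalizes representations in deep random networks. In *Advances in Neural Information Processing Systems*, 2021.

Sergey Ioffe and Christian Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *arXiv:1502.03167*, 2015.

Alexandru Meterez, Amir Joudaki, Francesco Orabona, Alexander Immer, Gunnar Rätsch, and Hadi Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. In *International Conference on Learning Representations*, 2024.

Ido Nachum, Marco Bondaschi, Michael Gastpar, and Anatoly Khina. Batch normalization decomposed. *arXiv:2412.02843*, 2024.

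Rudolf Riedi, Randall Balestriero, and Richard Baraniuk. The provable unsupervised learning rule known as batch normalization. Manuscript.

Ashkan Soleymani, Reyhaneh Hosseinpourkhoshkbari, Hadi Daneshmand, and Patrick Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. *arXiv:2611.08775*, 2026.

Greg Yang, Jeffrey Pennington, Vinay Rao, Jascha Sohl-Dickstein, and Samuel S. Schoenholz. A mean field theory of batch normalization. In *International Conference on Learning Representations*, 2019.

## Appendix A. Extending the Lifetime by Changing the Scaling Factor

We keep the centering in (1) and use $b_k=\sigma_k^p$ with $p\in\{0,-1\}$. Neither rule uses labels, and neither moves the hyperplanes of the current layer. At infinite width, (5) becomes

$$\Sigma'=N+\kappa^2\,\mathbb E\big[\|z\|^{-2p}\,P|z|\otimes P|z|\big],\qquad N=\mathbb E\big[\|z\|^{-2p}z\otimes z\big].$$

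In this appendix, constants may depend on $n$ and $\eta$.

**Theorem 7 [Other scalings]** *Consider two clusters at infinite width, with $n$ and $\eta$ fixed and $\varepsilon_0>0$ sufficiently small.*

1. *If $b_k=1$, then for each sufficiently small fixed $\theta>0$,*
$$T^\theta=\frac{2\log(1/\varepsilon_0)}{\log(1+\kappa^2)}+O(1).$$
2. *If $b_k=1/\sigma_k$, then $\varepsilon_\ell\le6\varepsilon_0$ for all $\ell\le c\,\varepsilon_0^{-2}$. If the clusters are also isotropic, then $\varepsilon_\ell$ and $q_\ell$ tend to zero geometrically.*

**Proof** At each layer, normalize $\langle y,\Sigma y\rangle=1$ and put

$$\omega^2=\operatorname{tr}(Q\Sigma)=\frac{\varepsilon^2}{1-\varepsilon^2},\qquad v=Q\Sigma y.$$

Then $A$ is standard Gaussian and $\xi=Av+\zeta$, where $\zeta$ is independent of $A$ and $\|v\|^2+\mathbb E\|\zeta\|^2=\omega^2$.

Assume $\omega\le1/(2\sqrt n)$. Failure implies $|A|\le\sqrt n\|\xi\|$, hence $|A|\le2\sqrt n\|\zeta\|$ and $\|z\|\le C\|\zeta\|$. Conditioning on $\zeta$ gives

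$$\mathbb E\big[\|z\|^{2-2p}\mathbf 1_{\text{failure}}\big]\le C\,\mathbb E\|\zeta\|^{3-2p}=O(\omega^{3-2p}).$$

Let $Y=\operatorname{diag}(y)$, an isometry that commutes with $Q$. A separating neuron has $|z_i|=|A|+\operatorname{sign}(A)y_i\xi_i$, so $P|z|=\operatorname{sign}(A)YQz$. Therefore

$$\Sigma'=N+\kappa^2\,YQNQY+O(\omega^{3-2p}). \tag{10}$$

The middle term annihilates $y$, is supported on the range of $Q$, and has trace $\kappa^2\operatorname{tr}(QN)$.

For $p=0$ we have $N=\Sigma$, so

$$\omega'^2=(1+\kappa^2)\,\omega^2\,(1+O(\omega)).$$

Below a small threshold, $\omega_\ell$ grows geometrically. The relative errors $O(\omega_\ell)$ thus have bounded sum, which proves part 1.

For $p=-1$, the Gaussian fourth moment formula gives $N=(\operatorname{tr}\Sigma)\Sigma+2\Sigma^2$. Using $\Sigma y=y+v$, we obtain

$$\langle y,Ny\rangle=3+O(\omega^2),\qquad QNy=3v+O(\omega^3),\qquad\operatorname{tr}(QN)=\omega^2+2\|v\|^2+O(\omega^4).$$

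Insert these in (10), renormalize, and use $\kappa\le1$:

$$v'=v+O(\omega^3),\qquad\omega'^2\le\tfrac23\omega^2+\tfrac43\|v\|^2+O(\omega^4). \tag{11}$$

Suppose $\|v_\ell\|\le2\omega_0$ and $\omega_\ell\le5\omega_0$. Then

$$\omega_{\ell+1}^2\le22\omega_0^2+O(\omega_0^4)\le25\omega_0^2,\qquad\|v_{\ell+1}\|\le\|v_\ell\|+C\omega_0^3.$$

Since $\|v_0\|\le\omega_0$, both suppositions hold by induction for $\ell\le\omega_0^{-2}/C$. In this range $\varepsilon_\ell\le5\omega_0\le6\varepsilon_0$.

Isotropic clusters remain isotropic by permutation symmetry, so $v_\ell=0$ at every layer. Then (11) gives $\omega_{\ell+1}^2\le\frac34\omega_\ell^2$, and (B) transfers this decay to $q_\ell$. ■
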